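# Core Numbers Replace the Maximum Degree in Differentially Private Graph Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) with private predictions must hide the influence of each user on the embeddings of other users. Existing methods do so with noise calibrated to a bound $D$ on the degrees. In the decoupled graph convolution (DPDGC) of Chien et al., a node-level Rényi divergence of $\alpha\rho$ costs error $\sqrt{D/\rho}$ at every node. Recent projections enforce a degree bound privately, but the error is still governed by that bound. We show that the degree can be replaced by a core number. Let $\kappa_i$ be the largest $t$ such that row $i$ of the adjacency matrix lies in a submatrix with row sums at least $t$ and column sums at least $\rho t^2$. We give a polynomial-time aggregation module that meets the same divergence bound on all directed graphs and has error $O(\kappa_i\log^3 n+\rho^{-1}\log^5 n)$ at node $i$. One always has $\kappa_i\le\sqrt{D/\rho}$, and on trees and planar graphs the worst-case error falls from polynomial to polylogarithmic. The module also applies to standard multi-hop convolutions. Finally, we prove that for every graph, every private mechanism has error $\Omega(\max_i\kappa_i)-O(1)$ on one of its subgraphs, and that an overhead of $\log n/\log\log n$ cannot be avoided in general.

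## 1 Introduction

GNNs predict the label of a node from an aggregate of its neighborhood. Private model weights are therefore not enough, because the data of one user also enters the predictions served to that user's neighbors. The usual remedy is to perturb the aggregates once and cache them [1, 2].

Chien et al. [1] formalized this requirement as Graph Differential Privacy (GDP) and proposed the DPDGC embedding $\mathbf Z=\mathbf A\mathbf W+\mathbf b+s\mathbf N$. Their main result bounds the Rényi divergence of all rows of $\mathbf Z$ other than that of the replaced node. Apart from the cost of the weights, the bound is $2D\alpha/(2s^2)$ when all out-degrees are at most $D$. It is $k\alpha/(2s^2)$ when only $k$ entries of a node's row and column are protected.

In the first case a single hub sets the noise for the whole graph, and in the second case hubs are only partly protected. Truncating degrees does not resolve this. There are trees on which every choice of cutoff gives error $\Omega(n^{1/3})$ (Section 5.1).

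**Our contributions.** We identify the graph parameter that determines the cost of private aggregation, up to polylogarithmic terms. It is a two-sided core number $\kappa_i$ (Section 4). Our main result, Theorem 5.2, gives the node-level divergence bound of [1] with no assumption on the graph and with error $\tilde O(\kappa_i+1/\rho)$ at each node $i$. The algorithm is not given the core numbers, and a dense region does not affect the bound at nodes with small core number.

For constant $\rho$, the errors compare as follows.

| Graphs | DPDGC, with $D$ valid for the family | This paper |
|---|---|---|
| out-degree at most $D$ | $\Theta(\sqrt D)$ | $\tilde O(\kappa_i+1)\le\tilde O(\sqrt D)$ |
| $O(n)$ edges | $\Theta(n^{1/2})$ | $\tilde O(n^{1/3})$ |
| bounded degeneracy (trees, planar graphs) | $\Theta(n^{1/2})$ | $O(\log^5 n)$ |

The same module removes $D$ from the guarantee for standard graph convolutions (Theorem 5.3). It can also be combined with DPDGC to retain the better of the two errors (Corollary 5.5).

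We complement these results with two lower bounds (Section 6). The first holds for every graph and every granularity $k$, and it matches the upper bounds up to polylogarithmic terms when $\rho$ is constant. The second shows that logarithmic terms cannot be removed altogether.

The main text gives proof sketches, and the Appendix gives complete proofs.

## 2 Related works

**DP-GNNs.** GAP [2] introduced aggregation perturbation. Chien et al. [1] supplied the GDP analysis and the decoupled design. Later work varies the noise with node importance [3] or makes the privacy cost converge with depth [4]. To our knowledge, no earlier node-level error bound for neighborhood sums is in terms of cores. Protecting a user against the outputs of all other users is the notion of joint privacy of Kearns et al. [5].

**Node privacy without a degree promise.** Projections and Lipschitz extensions for node privacy go back to [6, 7] and were developed further in [8, 9]. The strongest projection we know, and the closest technical work, is due to Aden-Ali et al. [10]. It maps any undirected graph to a subgraph of degree roughly $D$, stably enough for any bounded-degree algorithm to be run afterwards with $(\varepsilon,\delta)$-privacy.

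Like theirs, our construction gives each vertex a noisy counter, and our analysis conditions on the coins of the replaced node. The goals differ. A bounded-degree subgraph must delete most edges of a hub, whereas we must preserve the aggregate of every hub.

**Techniques.** Paying privacy only for tests that fire, and charging only the individuals involved, is due to Kaplan, Mansour and Stemmer [11] and Cohen and Lyu [12]. We prove the Rényi form that we need.

Two-sided cores are a standard notion in network analysis; see [13]. Peeling in logarithmically many rounds is also classical [14]. Cores have been computed under edge privacy [15], where adjacent graphs differ in two degrees. Under node privacy, all degrees may differ. Our first lower bound uses the fingerprinting method [16, 17].

## 3 Preliminaries

**Notation.** A graph on $n\ge2$ nodes is a matrix $\mathbf A\in\{0,1\}^{n\times n}$ with zero diagonal. The entry $\mathbf A_{ij}=1$ means that $i$ aggregates from $j$, so column sums are out-degrees. We also view $\mathbf A$ as a bipartite graph whose *vertices* are its $n$ rows and $n$ columns. Each node thus corresponds to two vertices. Subgraphs are obtained by deleting edges.

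We write $\mathbf Z_i$ for row $i$ of $\mathbf Z$, and $\mathbf Z_{\setminus r}$ for $\mathbf Z$ without row $r$. The weights are $\mathbf W\in\mathbb R^{n\times h}$, whose rows have norm at most $1$, and a bias $\mathbf b$ added to each row. Matrices named $\mathbf N$ have independent standard Gaussian entries.

**Adjacency and GDP.** A dataset $\mathcal D=(\mathbf X,\mathbf Y,\mathbf A)$ consists of features, labels and a graph. As in [1], $\mathcal D\overset{N}{\sim}\mathcal D'$ means that the datasets differ only in the features, label, row and column of one *replaced node* $r$. If at most $k$ entries of that row and $k$ entries of that column differ, we write $\mathcal D\overset{N_k}{\sim}\mathcal D'$. Primes refer to $\mathcal D'$.

A model is $(\alpha,\gamma)$-GDP if, for every adjacent pair and every unlabeled $v\ne r$, its weights together with its prediction for $v$ have Rényi divergence at most $\gamma$.

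**Error.** For fixed weights, the error of an embedding at node $i$ is
$$\operatorname{err}_i=\max_{\|\mathbf u\|=1}\Big(\mathbb E\,\langle \mathbf Z_i-\mathbf A_i\mathbf W-\mathbf b,\ \mathbf u\rangle^2\Big)^{1/2}.$$
It accounts for both noise and deleted edges. For DPDGC without truncation it equals $s$.

### 3.1 Rényi divergence

For $\alpha>1$, let $\Psi_\alpha(P\|Q)=\int P^\alpha Q^{1-\alpha}$ and $D_\alpha=\frac1{\alpha-1}\ln\Psi_\alpha$. We use the following facts.

- **(R1)** Post-processing does not increase $D_\alpha$, and $\Psi_\alpha$ is jointly convex [18].
- **(R2)** Two Gaussians with covariance $s^2\mathbf I$ and means at distance $\Delta$ have $D_\alpha=\alpha\Delta^2/(2s^2)$. Divergence bounds add under adaptive composition [19].
- **(R3)** [1, Thm. B.1] Let $\mathcal A=(\mathcal A_1,\mathcal A_2)$ satisfy $D_\alpha(\mathcal A_1(\mathcal D)\|\mathcal A_1(\mathcal D'))\le\varepsilon_1$. Let $\mathcal B$ use independent randomness and satisfy $D_\alpha(\mathcal B(z_1,z_2)\|\mathcal B(z_1,z_2'))\le\varepsilon_2$ for all $z_1,z_2,z_2'$. Then $(\mathcal A_1,\mathcal B\circ\mathcal A)$ has divergence at most $\varepsilon_1+\varepsilon_2$.

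## 4 Core numbers for private aggregation

Fix a privacy parameter $\rho\in(0,1]$. If error about $t$ is acceptable, a row can afford to ignore $t$ of its edges. A column can afford to contribute to $\rho t^2$ rows, because noise of scale $t$ hides that many contributions. The obstruction is a submatrix in which neither option is available.

**Definition 4.1 (Core numbers).** For $t>0$, a set of rows $I$ and a set of columns $J$ form a *$t$-dense pair* if each row of $I$ has at least $t$ neighbors in $J$ and each column of $J$ has at least $\rho t^2$ neighbors in $I$. The union of all $t$-dense pairs is $t$-dense, and we call it the *$t$-core*. Let $\kappa_i$ be the largest $t$ whose core contains row $i$, or $0$ if the row has no edges. Let $\kappa(\mathbf A)=\max_i\kappa_i$.

**Proposition 4.2.** Deleting edges does not increase any $\kappa_i$. Moreover:

1. $\kappa_i$ is at most the sum of row $i$, and $\kappa(\mathbf A)\le\sqrt{D/\rho}$ if all out-degrees are at most $D$.
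2. If $\mathbf A$ has $m$ edges, then $\kappa(\mathbf A)\le(m/\rho)^{1/3}$.
3. If the underlying undirected graph has degeneracy $d$, then $\kappa(\mathbf A)\le\max\{d,\sqrt{d/\rho}\}$.

*Proof.* Monotonicity and item 1 follow from the definition. A nonempty $t$-dense pair $(I,J)$ has at least $\rho t^2$ rows with at least $t$ edges each, which gives item 2. For item 3, some node of $I\cup J$ has at most $d$ neighbors in $I\cup J$. Hence $t\le d$ or $\rho t^2\le d$. ∎

## 5 Graph learning methods with core-adaptive GDP guarantees

We first recall the guarantee of DPDGC and show where degree-calibrated noise loses accuracy. We then introduce our module.

### 5.1 GDP guarantees of DPDGC and issues of degree-calibrated noise

**Theorem 5.1 (Chien et al. [1, Thms. 5.3 and 5.4]).** Suppose $D_\alpha((\mathbf W,\mathbf b)\|(\mathbf W,\mathbf b)')\le\gamma_1$, and let $\mathbf Z=\mathbf A\mathbf W+\mathbf b+s\mathbf N$. If $\mathcal D\overset{N_k}{\sim}\mathcal D'$, then
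$$D_\alpha(\mathbf Z_{\setminus r}\|\mathbf Z'_{\setminus r})\le\gamma_1+\frac{k\alpha}{2s^2}.$$
The same bound holds with $k=2D$ if $\mathcal D\overset{N}{\sim}\mathcal D'$ and both graphs have out-degrees at most $D$.

A node-level bound of $\gamma_1+\alpha\rho$ thus requires $s=\sqrt{D/\rho}$. For $L$-hop GAP, the corresponding value is $s=\sqrt{2DL/\rho}$ [1, Thm. 5.1].

**Truncation does not suffice.** Take an undirected tree whose root has $q$ children, each with $q^2$ leaves. Let all rows of $\mathbf W$ be the same unit vector.

- If the cutoff $D$ is at least $q^2/2$, then $s\ge q/\sqrt2$.
- If $D<q^2/2$ and columns are subsampled uniformly, the root loses at least $q/2$ edges in expectation.
- If $D<q^2/2$ and the tree is projected to any subgraph of maximum degree $D$, each child loses at least $q^2/2$ edges.

In each case the error is $\Omega(n^{1/3})$, although $\kappa\le\rho^{-1/2}$.

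Without privacy, Definition 4.1 suggests a better method. Repeatedly remove a row with fewer than $t$ edges and discard them, or remove a column with fewer than $\rho t^2$ edges and keep them. The difficulty is that a single hub can alter $n$ of these decisions at once.

### 5.2 GDP guarantees of core-adaptive aggregation

Our module selects a subgraph $\mathbf B$ of $\mathbf A$ and a noise scale $s_i$ for each row. Neither is published. Pseudocode is in Appendix G.

**Parameters.** Fix an integer $\Lambda\ge\log_2(2n)$, and let $M=\lceil2^{12}\Lambda^4/\rho\rceil$. At *level* $\ell=0,\dots,\Lambda-1$, the row threshold, column threshold and noise scale are
$$a_\ell=2^\ell M,\qquad c_\ell=4^\ell M,\qquad \sigma_\ell=4\Lambda\sqrt{c_\ell/\rho}.$$
When a vertex with threshold $\theta$ *tests* a count $z$, the test *fires* with probability
$$\pi_\theta(z)=\tfrac12\min\{1,\ e^{8\Lambda(z/\theta-1)}\},$$
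using fresh randomness.

**Scans.** A scan takes an edge set $E$ and designates one side, rows or columns, as the scanning side $\mathcal U$. Each vertex $v$ on the other side $\mathcal V$ starts unretired, with *charge* $q_v=0$. The vertices $u\in\mathcal U$ take turns in increasing order, and each turn has two steps.

1. Starting from $S_u=\emptyset$, the vertex $u$ goes through all $v\in\mathcal V$ in increasing order. It adds $v$ to $S_u$ if $uv\in E$ and $v$ is unretired. After each $v$, added or not, it tests $|S_u|$. If a test fires, $u$ is *flagged*, each member of $S_u$ gains one unit of charge, and $u$ stops.
2. Every unretired $v$ tests $q_v$, and is *retired* if the test fires.

At the end, an edge $uv\in E$ is *settled* if $u$ is unflagged and $v$ is unretired. Flags, charges and retirements are reset between scans.

**The module.** Initially all edges are *undecided* and all $s_i=\sigma_0$. The levels are processed in increasing order. Level $\ell$ consists of $\Lambda$ rounds, and each round has two scans.

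1. The rows scan the undecided edges. Settled edges are discarded. Each flagged row $i$ sets $s_i=\sigma_\ell$.
2. The columns scan the undecided edges of the rows just flagged. Settled edges are moved into $\mathbf B$.

Edges that are still undecided at the end are discarded. The embedding is
$$\mathbf Z=\mathbf B\mathbf W+\mathbf b+\operatorname{diag}(s_1,\dots,s_n)\,\mathbf N.$$

**Theorem 5.2 (Main result).** Let $\rho\in(0,1]$ and $1<\alpha\le50\Lambda^3/\rho$.

(i) Let $\mathcal D\overset{N}{\sim}\mathcal D'$ have arbitrary graphs, and suppose $D_\alpha((\mathbf W,\mathbf b)\|(\mathbf W,\mathbf b)')\le\gamma_1$. Then
$$D_\alpha\big((\mathbf W,\mathbf b,\mathbf Z_{\setminus r})\,\big\|\,(\mathbf W,\mathbf b,\mathbf Z_{\setminus r})'\big)\le\gamma_1+\alpha\rho .$$

(ii) Let $\bar\kappa_i=\max\{\kappa_i,14\Lambda^2/\rho\}$. For every graph, with probability at least $1-5^{-\Lambda}$, all nodes satisfy
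$$s_i\le20\Lambda\bar\kappa_i\qquad\text{and}\qquad\|\mathbf A_i-\mathbf B_i\|_1\le1500\Lambda^3\bar\kappa_i .$$
Moreover, $\operatorname{err}_i=O(\Lambda^3\kappa_i+\Lambda^5/\rho)$.

The default choice $\Lambda=\lceil\log_2(2n)\rceil$ covers every budget $\alpha\rho\le50\log_2^3(2n)$. Larger orders $\alpha$ are covered by increasing $\Lambda$.

*Sketch of the proof.* A hub may influence almost every test, but privacy is spent only on influenced tests that fire. When the hub scans, it charges only the short list $S_u$. When it is scanned, each influenced test that fires charges the hub and brings it closer to retirement.

In one scan, node $r$ therefore influences about $c_\ell$ firing tests of rows and about $a_\ell$ firing tests of columns. These cost $O(\alpha\Lambda^2(c_\ell/a_\ell^2+a_\ell/c_\ell^2))$. Column $r$ also keeps about $c_\ell$ edges, all in rows with noise scale at least $\sigma_\ell$.

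For accuracy, we show that the rows with many undecided edges disappear at least as fast as in parallel peeling. Outside the core, their number falls by a factor of four in each round. See Appendices C and D.

**Standard graph convolutions.** The selection depends only on the graph, so it can be reused across hops. As in GAP, let $\mathbf H^{(0)}$ be obtained by applying an encoder with weights $\mathbf W^{(X)}$ to each row of $\mathbf X$ and normalizing the rows. For $l=1,\dots,L$, put
$$\mathbf Z^{(l)}=\mathbf B\mathbf H^{(l-1)}+\sqrt L\,\operatorname{diag}(s_1,\dots,s_n)\,\mathbf N^{(l)},\qquad \mathbf H^{(l)}=\text{row-normalize}(\mathbf Z^{(l)}).\tag{1}$$

**Theorem 5.3.** Let $\alpha,\rho$ be as in Theorem 5.2, let $\mathcal D\overset{N}{\sim}\mathcal D'$, and suppose $\mathbf W^{(X)}$ has divergence at most $\gamma_1$. Then $(\mathbf W^{(X)},\mathbf H^{(0)}_{\setminus r},\dots,\mathbf H^{(L)}_{\setminus r})$ has divergence at most $\gamma_1+\alpha\rho$.

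On the event of Theorem 5.2(ii), each $\mathbf Z^{(l)}_i$ differs from $\mathbf A_i\mathbf H^{(l-1)}$ by a vector of norm at most $1500\Lambda^3\bar\kappa_i$ plus Gaussian noise of scale at most $20\sqrt L\,\Lambda\bar\kappa_i$.

**Corollary 5.4 (Complete models).** In either construction, train a classifier on the per-node records of features, embeddings and labels. Use an optimizer with divergence at most $\gamma_2$ under replacement of one record. The resulting model is node $(\alpha,\gamma_1+\gamma_2+\alpha\rho)$-GDP.

*Proof.* Apply (R3). Take $\mathcal A_1$ to be the pretrained weights and the records of all nodes other than $r$, and take $\mathcal A_2$ to be the record of $r$. The prediction for $v\neq r$ is post-processing. ∎

When $k$ or $D$ is small, the original embedding can be more accurate than ours. The choice between them need not be made in advance.

**Corollary 5.5 (Combination with DPDGC).** In either setting of Theorem 5.1, let $\mathbf Z^\circ$ be the DPDGC embedding with the same weights and independent noise. For $\beta\in(0,1)$, let $w=s\sqrt{2\ln(2nh/\beta)}$. Clip each entry of our $\mathbf Z$ to the interval of radius $w$ around the corresponding entry of $\mathbf Z^\circ$.

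For $\alpha$ as in Theorem 5.2, the rows other than $r$ have divergence at most $\gamma_1+k\alpha/(2s^2)+\alpha\rho$. With probability at least $1-\beta$, each entry has error at most the smaller of $2w$ and its error before clipping.

*Proof.* For fixed weights, compose the two bounds with $\gamma_1=0$, and then compose with the weights. By a Gaussian tail bound, with probability at least $1-\beta$ every interval contains the true value. ∎

## 6 Lower bounds

Fix all rows of $\mathbf W$ to be the same unit vector, and let $\mathbf b=0$. The task is then to output a vector $Z\in\mathbb R^n$ that estimates the row sums of the graph.

Call such a mechanism *private on a family* of graphs if $D_2(Z_{\setminus r}\|Z'_{\setminus r})\le2\rho$ for all adjacent pairs within the family. Its *error on the family* is the largest root mean squared error over all its graphs and nodes. The mechanism may be biased, inefficient and tailored to the family.

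**Theorem 6.1.** Let $\mathbf A$ be any graph, let $k\geq1$ be an integer, and put $\mu=\min\{\kappa(\mathbf A),\sqrt{k/(2\rho)}\}$. Every mechanism that is $k$-neighbor private on the subgraphs of $\mathbf A$ has error at least $(\mu-4)/14$ on them.

*Sketch of the proof.* Take a random subgraph of the core. Its rows are long, so accurate outputs must correlate with individual entries. Its columns are also long, so these correlations add up to a test for the contents of a column. See Appendix E.

By Theorems 5.1 and 5.2 and the monotonicity of $\kappa$, the optimal error on the subgraphs of any graph therefore satisfies
$$\frac{\mu-4}{14}\ \le\ \mathrm{OPT}\ \le\ O\big(\mu\log^3n+\rho^{-1}\log^5n\big).$$
Node adjacency is the case $k=n$, where $\mu\ge\kappa(\mathbf A)/\sqrt2$.

**Theorem 6.2.** Let $t,d\ge1$ be integers with $(3t^3d^2)^d\le n$. There is an $n$-node graph with $\kappa\le\max\{t,\rho^{-1/2}\}$ such that every mechanism that is node private on its relabeled subgraphs has error at least $td/8$ on them. For $t=1$ the graph is a forest.

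*Sketch of the proof.* We raise the degree of a row in $td$ steps. Each step uses a column shared by so many symmetric rows that it can barely move their outputs. See Appendix F.

For polylogarithmic $t$ one can take $d=\Omega(\log n/\log\log n)$. Forests therefore require error $\Omega(\log n/\log\log n)$. Moreover, the factor $\log^3n$ in our upper bound cannot be reduced to $o(\log n/\log\log n)$.

## 7 Conclusions

Up to polylogarithmic terms, the cost of private neighborhood aggregation is determined by a core number, which can be polynomially smaller than $\sqrt{D/\rho}$. A single module attains this cost at every node of every directed graph, for both decoupled and standard convolutions. Two questions remain open: the exact power of $\log n$, and whether the additive term can scale as $\rho^{-1/2}$ instead of $\rho^{-1}$.

## A Limitations and Broader Impacts

**Limitations.** The improvement is asymptotic. Our constants are large, and we claim no gain on graphs of benchmark size.

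As in [1], the pretraining cost $\gamma_1$ is a hypothesis, and we do not reduce it. It can be met without any degree bound if $\mathbf W$ is independent of the data. The same holds for the encoder of Theorem 5.3, whose training does not use the graph.

The lower bounds concern the joint guarantee for $\mathbf Z_{\setminus r}$ that Theorems 5.1 and 5.2 provide. They are not lower bounds on classification error or on the release of a single prediction.

**Broader Impacts.** Our guarantee gives highly connected users full node-level protection without discarding their neighborhoods.

## B Charging lemma

Write $\bar\alpha=\alpha(\alpha-1)$. The following lemma moves the entire cost of a test onto the outcome in which it fires, in the spirit of [11, 12].

**Lemma B.1.** Let $p,q\in(0,\frac12]$ satisfy $|\ln(p/q)|\le\epsilon$. Let $\alpha>1$ satisfy $\alpha\epsilon\le1/10$, and put $\lambda=2\bar\alpha\epsilon^2$. Then
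$$e^{-\lambda}p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\le1 .$$

*Proof.* Let $x=p/q$ and $y=(1-p)/(1-q)$. Since $p(1-p)$ is increasing on $[0,\frac12]$, the number $y$ lies between $1$ and $1/x$. Hence $x,y\in[e^{-\epsilon},e^\epsilon]$. On this interval, Taylor's theorem and $|\alpha-2|\le\alpha$ give
$$z^\alpha\le1+\alpha(z-1)+\tfrac12\bar\alpha e^{\alpha\epsilon}(z-1)^2 .$$
We have $q(x-1)+(1-q)(y-1)=0$, and
$$q(x-1)^2+(1-q)(y-1)^2=\frac{q(x-1)^2}{1-q}\le2q\epsilon^2e^{2\epsilon}.$$
Using also $1\le e^{\alpha\epsilon}x^\alpha$ and $e^{0.4}<3/2$, we obtain
$$qx^\alpha+(1-q)y^\alpha\le1+\bar\alpha\epsilon^2e^{4\alpha\epsilon}\,qx^\alpha\le1+\tfrac34\lambda\,qx^\alpha .$$
Since $\lambda\le1/50$, we have $\frac34\lambda\le1-e^{-\lambda}$. Rearranging proves the claim. ∎

## C Proof of privacy in Theorems 5.2 and 5.3

**Coins and caps.** We realize the tests as follows. For each scan, vertex $w$, count $z$ and integer $j\geq1$, draw an independent uniform variable $\omega(w,z,j)\in[0,1]$. The $j$-th test that $w$ makes at count $z$ fires if $\omega(w,z,j)\le\pi_\theta(z)$. No coin is used twice, so this gives the specified distribution.

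In a given scan, the *cap* of a vertex $w$ with threshold $\theta$ is
$$T_w=\min\{z\ge\theta:\ \omega(w,z,1)\le\tfrac12\}.$$
It depends only on the coins of $w$ for that scan, and $\Pr[T_w=\theta+g]=2^{-g-1}$ for $g\ge0$. For $0\le y\le1/4$ we have $2-e^y\ge e^{-2y}$. Since $\theta\ge2$, it follows that
$$\mathbb E\,e^{yT_w}=\frac{e^{y\theta}}{2-e^y}\le e^{y(\theta+2)}\le e^{2y\theta}.\tag{2}$$

**Lemma C.1.** In every scan, whatever the outcomes of the other vertices' tests, $|S_u|\le T_u$ for $u\in\mathcal U$ and $q_v\le T_v$ for $v\in\mathcal V$. Each $u\in\mathcal U$ has at most $T_u$ settled edges.

*Proof.* A count starts at zero, grows in unit steps, and is tested after each step. It stops growing once a test fires, and the first test at the cap fires. If $uv$ is settled, then $u$ went through all of $\mathcal V$ and $v$ was never retired, so $v\in S_u$. ∎

**Proposition C.2.** Let $\mathbf A,\mathbf A'$ differ only in row and column $r$. Let $\mathbf H^{(0)},\mathbf H^{(0)\prime}$ be fixed matrices with rows of norm at most $1$ that differ only in row $r$. For $1<\alpha\le50\Lambda^3/\rho$, the outputs $(\mathbf Z^{(1)}_{\setminus r},\dots,\mathbf Z^{(L)}_{\setminus r})$ of (1) have divergence at most $\alpha\rho$.

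*Proof.* Call row $r$ and column $r$ *hidden*, and call all other vertices *visible*. Let $\Omega$ consist of the coins of the hidden vertices and row $r$ of every noise matrix. Until Step 4, we fix the same value of $\Omega$ in both runs. This fixes the caps $T^{\rm row}_\nu$ and $T^{\rm col}_\nu$ of the hidden vertices in each scan $\nu$.

The *transcript* $\tau$ lists the outcomes of all tests made by visible vertices. A prefix of $\tau$ determines which visible vertex tests next, regardless of the graph. Both runs therefore have the same finite set of possible transcripts. Denote their probabilities by $P(\tau)$ and $P'(\tau)$. Given $\Omega$, the state of each run before a visible test is a function of the preceding part of $\tau$.

*Step 1: comparing the runs along one transcript.* Fix $\tau$. Flags and retirements of visible vertices agree in the two runs. By induction over the scans, the inputs of each scan then agree on all edges between visible vertices. Consequently $\mathbf B$ and $\mathbf B'$ agree outside row and column $r$, and $s_i=s_i'$ for $i\ne r$.

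Call a visible test *influenced* if its counts in the two runs differ. Consider one scan, with hidden vertices $u_*\in\mathcal U$ and $v_*\in\mathcal V$.

- At a test by a visible $u\in\mathcal U$, the set $S_u\setminus\{v_*\}$ is the same in both runs. The counts differ by at most one, and only if $v_*\in S_u$ in one of the runs. If such a test fires, $v_*$ gains a unit of charge in that run. By Lemma C.1, at most $2T_{v_*}$ such tests fire.
- At a test by a visible $v\in\mathcal V$, the charge received from visible vertices is the same in both runs. The counts differ by at most one, and only if $v\in S_{u_*}$ in one of the runs. There are at most $2T_{u_*}$ such vertices, and each fires at most once.

Thus, whichever side is scanning, at most $2T^{\rm col}_\nu$ influenced tests of rows and at most $2T^{\rm row}_\nu$ influenced tests of columns fire in scan $\nu$.

*Step 2: cost of the transcript.* Changing a count by one changes $\ln\pi_\theta$ by at most $\epsilon=8\Lambda/\theta$. We have $\alpha\epsilon\le8\Lambda\alpha/M\le400/4096<1/10$. Put
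$$\lambda(\theta)=128\,\bar\alpha\Lambda^2/\theta^2 .$$
Let $C(\tau)$ be the sum of $\lambda(\theta)$ over the influenced tests that fire.

Sum out the tests from last to first. An influenced test contributes a factor of at most $1$ by Lemma B.1, and any other test contributes exactly $1$. Hence
$$\sum_\tau P(\tau)^\alpha P'(\tau)^{1-\alpha}e^{-C(\tau)}\le1.\tag{3}$$
Write $a_\nu,c_\nu,\sigma_\nu$ for the parameters of the level of scan $\nu$. By Step 1, every transcript satisfies
$$C(\tau)\le\sum_\nu\big(2\lambda(a_\nu)T^{\rm col}_\nu+2\lambda(c_\nu)T^{\rm row}_\nu\big).\tag{4}$$

*Step 3: cost of the aggregates.* Suppose an edge $(i,r)$ enters $\mathbf B$ in scan $\nu$. Then row $i$ was flagged at that level, so its final noise scale satisfies $s_i\ge\sigma_\nu$. The columns are the scanning side in that scan, so Lemma C.1 gives
$$\sum_{i\ne r}\frac{\mathbf B_{ir}}{s_i^2}\le\sum_\nu\frac{T^{\rm col}_\nu}{\sigma_\nu^2}.$$
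The same bound holds for $\mathbf B'$.

Condition on $\tau$ and on the rows other than $r$ of the first $l-1$ hops. In each run, $\mathbf H^{(l-1)}_r$ is then a fixed vector of norm at most $1$. The rows $i\ne r$ of $\mathbf Z^{(l)}$ are independent Gaussians with covariance $Ls_i^2\mathbf I$. Their means in the two runs differ by
$$\mathbf B_{ir}\mathbf H_r^{(l-1)}-\mathbf B'_{ir}\mathbf H_r^{(l-1)\prime},$$
whose squared norm is at most $2(\mathbf B_{ir}+\mathbf B'_{ir})$. By (R2), conditionally on $\tau$, the $L$ hops together satisfy
$$\Psi_\alpha\le\exp\Big(2\bar\alpha\sum_\nu T^{\rm col}_\nu/\sigma_\nu^2\Big).\tag{5}$$

*Step 4: averaging over $\Omega$.* By (3), (4) and (5), the transcript and the outputs jointly satisfy, given $\Omega$,
$$\Psi_\alpha\le\exp\Big(\sum_\nu\big(y^{\rm row}_\nu T^{\rm row}_\nu+y^{\rm col}_\nu T^{\rm col}_\nu\big)\Big),$$
where $y^{\rm row}_\nu=2\lambda(c_\nu)$ and $y^{\rm col}_\nu=2\lambda(a_\nu)+2\bar\alpha/\sigma_\nu^2$. Both coefficients are at most $1/4$, because $\lambda(\theta)\le1/50$ and $\sigma_\nu\ge256\Lambda^3/\rho\ge5\alpha$.

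The law of $\Omega$ does not depend on the data, and the caps are independent. By joint convexity and (2), the unconditional laws satisfy
$$\ln\Psi_\alpha\le\sum_\nu2\big(y^{\rm row}_\nu a_\nu+y^{\rm col}_\nu c_\nu\big)=\sum_\nu2\bar\alpha\Big(256\Lambda^2\Big(\frac{a_\nu}{c_\nu^2}+\frac{c_\nu}{a_\nu^2}\Big)+\frac{2c_\nu}{\sigma_\nu^2}\Big).$$
Both $a_\nu/c_\nu^2$ and $c_\nu/a_\nu^2$ are at most $1/M\le\rho/(2^{12}\Lambda^4)$, and $2c_\nu/\sigma_\nu^2=\rho/(8\Lambda^2)$. Each of the $2\Lambda^2$ summands is therefore at most $\bar\alpha\rho/(2\Lambda^2)$. This gives $D_\alpha\le\alpha\rho$, and forgetting the transcript is post-processing. ∎

For Theorem 5.2(i), fix the weights and apply Proposition C.2 with $L=1$ and $\mathbf H^{(0)}=\mathbf H^{(0)\prime}=\mathbf W$. For Theorem 5.3, fix the encoder weights, so that the two initial matrices differ only in row $r$. In both cases, adaptive composition with the weights adds $\gamma_1$. ∎

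## D Proof of accuracy in Theorems 5.2 and 5.3

**The good event.** Let $\mathcal G$ be the event that no test fires at a count below half its threshold and that no cap exceeds twice its threshold.

There are at most $4n^2\Lambda^2$ tests. Given the past, each violates the first condition with probability at most $\frac12e^{-4\Lambda}$. There are $4n\Lambda^2$ caps, and each violates the second condition with probability $2^{-\theta-1}\le\frac12e^{-4\Lambda}$. Since $4n^2\le4^\Lambda$ and $\Lambda^2\le e^\Lambda$,
$$\Pr[\text{not }\mathcal G]\le4n^2\Lambda^2e^{-4\Lambda}\le(4/e^3)^\Lambda\le5^{-\Lambda}.$$

On $\mathcal G$, every scan has the following property.

**(∗)** A flagged vertex with threshold $\theta$ has at least $\theta/2$ edges in the input of the scan. A retired vertex with threshold $\theta$ has at least $\theta/2$ flagged neighbors.

Put $t_\ell=\sqrt{c_\ell/(6\rho)}$. Then $c_\ell/2=3\rho t_\ell^2$ and $a_\ell=\sqrt{6\rho M}\,t_\ell$. In particular, $6t_\ell\le a_\ell\le157\Lambda^2t_\ell$.

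**Lemma D.1.** On $\mathcal G$, every row with $\kappa_i<t_\ell$ has fewer than $3t_\ell$ undecided edges at the end of level $\ell$.

*Proof.* Write $t=t_\ell$. For $p=1,\dots,\Lambda+1$, let $I_p$ be the set of rows with at least $3t$ undecided edges after $p-1$ rounds of this level. Let $J_p$ be the set of columns with at least $3\rho t^2$ neighbors in $I_p$. Neighbors are always counted in $\mathbf A$.

We claim that every $i\in I_{p+1}$ has at least $3t$ neighbors in $J_p$. Let $F$ be the set of rows flagged in the first scan of round $p$. By (∗), $F\subseteq I_p$. Again by (∗), $J_p$ contains every column retired in the first scan and every column flagged in the second. There are three cases.

1. Suppose $i\notin F$. Then all its remaining undecided edges lead to columns retired in the first scan.
2. Suppose $i\in F$ and $i$ is not retired in the second scan. Then all its remaining undecided edges lead to columns flagged in the second scan.
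3. Suppose $i\in F$ and $i$ is retired in the second scan. Then it has at least $a_\ell/2\ge3t$ flagged neighbors.

In each case the claim follows.

Next, starting from $\mathbf A$, repeatedly delete a row with fewer than $t$ remaining edges or a column with fewer than $\rho t^2$ remaining edges. No vertex of the $t$-core is ever deleted, and what remains at the end is $t$-dense. So exactly the $t$-core remains.

Let each deleted vertex *own* the edges it had when it was deleted. Every edge with an endpoint outside the core is owned by an endpoint outside the core. A row owns fewer than $t$ edges, and a column owns fewer than $\rho t^2$.

Let $x_p$ and $y_p$ count the members of $I_p$ and $J_p$ outside the core. Counting by owner the edges between $I_p$ and the non-core part of $J_p$ gives
$$3\rho t^2y_p\le\rho t^2y_p+tx_p .$$
Counting the edges between $J_p$ and the non-core part of $I_{p+1}$ gives, by the claim,
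$$3tx_{p+1}\le tx_{p+1}+\rho t^2y_p .$$
Hence $x_{p+1}\le x_p/4$, and $x_{\Lambda+1}\le n4^{-\Lambda}<1$. A row with $\kappa_i<t$ lies outside the core, so it is not in $I_{\Lambda+1}$. ∎

**Proof of Theorem 5.2(ii).** Assume $\mathcal G$ and fix $i$. Let $\ell$ be the first level with $t_\ell>\kappa_i$. Such a level exists because $t_{\Lambda-1}\ge2^\Lambda>n$. The values $t_\ell$ double from level to level, and $t_0\le28\Lambda^2/\rho$. Hence $t_\ell\le2\bar\kappa_i$.

By Lemma D.1, row $i$ has fewer than $3t_\ell\le a_\ell/2$ undecided edges after level $\ell$. By (∗), it is never flagged again. Therefore
$$s_i\le\sigma_\ell=4\sqrt6\,\Lambda t_\ell\le20\Lambda\bar\kappa_i .$$
By Lemma C.1, at most $2a_{\ell'}$ edges of row $i$ are discarded in each round of a level $\ell'\le\ell$. Adding the edges still undecided after level $\ell$ gives
$$\|\mathbf A_i-\mathbf B_i\|_1\le\sum_{\ell'\le\ell}2\Lambda a_{\ell'}+\frac{a_\ell}2\le\frac92\Lambda a_\ell\le1500\Lambda^3\bar\kappa_i .$$

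For any matrix $\mathbf H$ with rows of norm at most $1$, we have $\|(\mathbf A_i-\mathbf B_i)\mathbf H\|\le\|\mathbf A_i-\mathbf B_i\|_1$. This proves the accuracy statement of Theorem 5.3. It also gives
$$\operatorname{err}_i^2\le\mathbb E\big[\|\mathbf A_i-\mathbf B_i\|_1^2+s_i^2\big].$$
The quantity inside the expectation never exceeds $4^\Lambda(1+\sigma_0^2)$. The complement of $\mathcal G$ therefore contributes at most $1+\sigma_0^2=O(\Lambda^6/\rho^2)$, and $\operatorname{err}_i=O(\Lambda^3\bar\kappa_i)$. ∎

## E Proof of Theorem 6.1

Suppose $D_2(P\|Q)\le2\rho$. The $\chi^2$-divergence is then at most $e^{2\rho}-1\le7\rho$. By Cauchy–Schwarz, every statistic $\Phi$ with $\mathbb E_Q\Phi=0$ satisfies
$$|\mathbb E_P\Phi|\le\sqrt{7\rho\,\mathbb E_Q\Phi^2}.\tag{6}$$

Let $\eta<\infty$ be the error of the mechanism. We may assume that $t=\kappa(\mathbf A)>0$. Let $I$ and $E$ be the rows and edges of the $t$-core, and let $d_i\ge t$ be the number of edges of $E$ in row $i\in I$. In particular, $|I|\le|E|/\mu$.

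Draw independent uniform variables $p_i\in[0,1]$. Form a subgraph $\mathbf G$ by including each $(i,j)\in E$ independently with probability $p_i$. Let $g_i$ be its row sums, and let $Z$ be the output on $\mathbf G$. Put $e_i=Z_i-g_i$, and put $\xi_{ij}=\mathbf G_{ij}-p_i$ for $(i,j)\in E$. Then $\mathbb Ee_i^2\le\eta^2$ and $\mathbb E\xi_{ij}^2=1/6$.

*Accuracy forces correlation.* Given $\mathbf G$, the variable $p_i$ is independent of $Z$ and has mean $(g_i+1)/(d_i+2)$. Hence
$$\mathbb E\Big[\sum_j\xi_{ij}\ \Big|\ \mathbf G,Z\Big]=\frac{2g_i-d_i}{d_i+2}\in[-1,1].$$
It follows that
$$\sum_{(i,j)\in E}\mathbb E\big[\xi_{ij}(e_i+\xi_{ij})\big]\ge\frac{|E|}6-\eta|I|\ge|E|\Big(\frac16-\frac\eta\mu\Big).\tag{7}$$

*Privacy limits correlation.* A column of the core has $c\ge\rho t^2$ edges in $E$. Split them into $\lceil c/k\rceil$ blocks whose sizes differ by at most one. Each block has size at most $k$ and at least $\min\{c,k/2\}\ge\rho\mu^2$.

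Fix a block in column $j$, and let $S$ be its set of rows. Define
$$\Phi(z)=\sum_{i\in S}\xi_{ij}\Big(z_i-\sum_{j'\ne j}\mathbf G_{ij'}-p_i\Big).$$
Then $\Phi(Z)=\sum_{i\in S}\xi_{ij}(e_i+\xi_{ij})$. There are no self-loops, so $\Phi$ does not depend on $z_j$.

Obtain $\mathbf G'$ by resampling the block, and let $Z'$ be the output on $\mathbf G'$. Then $\Phi(Z')=\sum_{i\in S}\xi_{ij}(e_i'+\xi'_{ij})$. Given $(p,\mathbf G',Z')$, the variables $\xi_{ij}$ for $i\in S$ are independent, with mean zero and variance at most $1/4$. Hence
$$\mathbb E\,\Phi(Z')=0,\qquad\mathbb E\,\Phi(Z')^2\le\tfrac14|S|(\eta+\tfrac12)^2 .$$

The graphs $\mathbf G$ and $\mathbf G'$ are $k$-neighbor adjacent with replaced node $j$. So the laws of $(p,\mathbf G,\mathbf G',Z_{\setminus j})$ and $(p,\mathbf G,\mathbf G',Z'_{\setminus j})$ satisfy $D_2\le2\rho$. By (6) and $|S|\ge\rho\mu^2$,
$$\mathbb E\,\Phi(Z)\le\tfrac12\sqrt{7\rho|S|}\,(\eta+\tfrac12)\le|S|\,\frac{\sqrt7}{2\mu}\,(\eta+\tfrac12).$$
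Sum over all blocks and compare with (7). This gives $\mu/6\le\eta+\frac{\sqrt7}2(\eta+\frac12)$, and hence $\mu\le14\eta+4$. ∎

## F Proof of Theorem 6.2

*Construction.* Let $m=(td)^2$, and let $\mathcal T_0$ be a single node, which is its own root. Build $\mathcal T_j$ as follows.

1. Take $(t+1)m$ disjoint copies of $\mathcal T_{j-1}$, divided into groups $0,\dots,t$ of $m$ copies each.
2. Add $t$ new nodes $v_1,\dots,v_t$, which we say have *height* $j$.
3. Let the root of each copy in group $u$ aggregate from $v_1,\dots,v_u$.
4. Choose one root from group $t$ as the root of $\mathcal T_j$.

Each step from $\mathcal T_{j-1}$ to $\mathcal T_j$ multiplies the number of nodes by at most $3tm$. So $\mathcal T_d$ has at most $n$ nodes, and we pad it with isolated ones. Its root has row sum $td$. For $t=1$ it is a forest.

*Core number.* Suppose that a nonempty $t'$-dense pair exists with $t'>\max\{t,\rho^{-1/2}\}$. Take a column of the pair with the least height $j$. It is adjacent to at least two rows of the pair, and one of them is not the root of that column's copy of $\mathcal T_j$.

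This row has no neighbor of height above $j$ and at most $t$ neighbors of height $j$. It therefore has at most $t<t'$ neighbors in the pair, which is a contradiction.

*Symmetrization.* Let $\eta<\infty$ be the error of the mechanism. Relabel the input uniformly at random, and undo the relabeling on the output. This preserves the error bound, and it preserves privacy by (R1). The law of the output is now invariant under automorphisms of the input.

*One height.* Call a copy of $\mathcal T_j$ in $\mathcal T_d$ *free* if no edge joins it to the rest of the graph. Fix a free copy with $j\geq1$. Automorphisms permute the roots in its group $u$, so on input $\mathcal T_d$ their outputs have a common mean $f_u$.

For $1\le u\le t$, pair the roots in group $u$ with those in group $u-1$. Let $\Phi$ be the sum of the $m$ differences of their outputs. On $\mathcal T_d$, we have $\mathbb E\Phi=m(f_u-f_{u-1})$.

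Now delete the edges between $v_u$ and group $u$. The new graph is node adjacent to $\mathcal T_d$, with replaced node $v_u$, and $\Phi$ does not use the output of $v_u$. In the new graph, the two copies in any one pair can be exchanged by an automorphism that fixes everything else. The $m$ differences therefore have mean zero and are uncorrelated. Each has second moment at most $4\eta^2$, because paired roots now have equal row sums.

By (6), $m|f_u-f_{u-1}|\le\sqrt{28\rho m}\,\eta$. Summing over $u$ and using $\rho\le1$ gives
$$|f_t-f_0|\le2\sqrt7\,\eta/d .$$

*Descent.* The root of the free copy has mean output $f_t$. Its group $0$ consists of free copies of $\mathcal T_{j-1}$, whose roots have mean output $f_0$. Starting from $\mathcal T_d$ and descending $d$ times, we reach an isolated node.

The mean outputs at the root of $\mathcal T_d$ and at this node differ by at most $2\sqrt7\,\eta$. They lie within $\eta$ of $td$ and $0$, respectively. Hence $td\le(2+2\sqrt7)\eta\le8\eta$. ∎

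## G Pseudocode for core-adaptive aggregation

The selection takes $O(n^2\Lambda^2)$ tests and elementary operations. At level $\ell$, rows test with threshold $a_\ell$ and columns with threshold $c_\ell$, whichever side is scanning.

```
Algorithm 1: Scan(E, U, V)
  F ← ∅;  every v in V is unretired, with q_v ← 0
  for u in U in increasing order:
      S_u ← ∅
      for v in V in increasing order:
          if uv ∈ E and v is unretired: add v to S_u
          if the test of |S_u| by u fires:
              add u to F;  q_w ← q_w + 1 for all w in S_u;  break
      for each unretired v in V in increasing order:
          if the test of q_v by v fires: retire v
  return F and {uv ∈ E : u ∉ F and v is unretired}

Algorithm 2: Core-adaptive aggregation
  E ← edges of A;  B ← 0;  s_i ← σ_0 for all i
  for ℓ = 0, …, Λ−1:
      repeat Λ times:
          (F, E1) ← Scan(E, rows, columns)
          E ← E \ E1;  s_i ← σ_ℓ for all i in F
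          (·, E2) ← Scan({(i,j) ∈ E : i ∈ F}, columns, rows)
          E ← E \ E2;  B_ij ← 1 for all (i,j) in E2
  cache Z ← B W + b + diag(s_1, …, s_n) N
```
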